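# The information lattice determines the complexity of risk-neutral generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study risk-neutral generalized Nash equilibrium problems in which each agent observes its own subset of independent random variables before acting, and the shared constraints hold almost surely. The sample spaces are arbitrary. For every such information structure we determine how many pseudogradient evaluations an equilibrium requires. The answer is governed by one integer, the height $h$ of the lattice formed by intersecting the agents' information sets. In monotone games, a gap of $\epsilon$ costs $\Theta(\epsilon^{-2h})$ evaluations. In strongly monotone games with condition number $\kappa$ and no shared constraints, a variance-reduced scheme reaches distance $\delta$ with $\tilde O(\kappa^{2h-2}\delta^{-2})$ evaluations, which is optimal up to logarithms. Shared constraints remove this gain: the complexity becomes $\Theta(\delta^{-2h})$ even when $\kappa=1$. The schemes are distributed, and their bounds do not depend on the dimension of the actions or signals. Independent private signals give $h=2$ for any number of agents, and the $\epsilon^{-4}$ lower bound already holds for two agents with scalar actions.

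**Index Terms.** Stochastic generalized Nash equilibrium, information structures, variance reduction, oracle complexity.

## I. Introduction

In a stochastic generalized Nash equilibrium problem (SGNEP), agents minimize expected costs subject to constraints that they share. Operator splitting gives distributed methods for computing variational equilibria of such games [2], [3]. Tao et al. [1] recently adapted stochastic variance-reduced gradients (SVRG) [4] to general sample spaces. They obtain a linear rate under strong monotonicity, and an $O(\epsilon^{-3})$ sample bound under monotonicity.

Those results concern decisions fixed before any uncertainty is observed. The dispatch problem that motivates [1] asks for more. There, generation depends on random demand, supply must cover demand almost surely, and no node knows the demand elsewhere. Each agent must therefore choose a *policy*, a function of what it observes. On a general sample space the equilibrium is infinite-dimensional, and it is unclear whether it can be computed at a cost polynomial in the accuracy.

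Problems of this type go back to Radner's teams [7], and their equilibria solve variational inequalities in $L^2$ [8]. The usual numerical approach discretizes the signal spaces [9], [10], at a cost that grows exponentially with their dimension.

Dimension-free guarantees are available for *nested* information, that is, for multistage problems [11], [12]. Lan and Zhou [13] solve convex three-stage programs with $O(\epsilon^{-4})$ scenarios, and their exponent grows by two with each further stage. Zhang and Jaillet [14] run mirror descent on policies and evaluate the iterates only where they are needed. Multilevel Monte Carlo has been applied to nested conditional expectations in [17].

Nesting matters in these methods because their recursions stop at the last stage. Without it, one agent must predict the action of a second, who must predict that of the first, and so on. The recursion becomes as deep as the number of iterations, and its size grows exponentially in that number. We know of no earlier polynomial, dimension-free bound for general non-nested information.

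We show that this recursion collapses when all agents use the same samples. At any depth, a hypothetical scenario retains coordinates from at most $h$ of the samples. We also show that no algorithm can improve on the resulting exponents.

**Contributions.** For every information structure of height $h$, we prove:

- matching bounds $\Theta(\epsilon^{-2h})$ for monotone games, with or without shared constraints;
- matching bounds $\tilde\Theta(\kappa^{2h-2}\delta^{-2})$ for Lipschitz, strongly monotone games, so that variance reduction removes $h$ from the exponent of the accuracy;
- matching bounds $\Theta(\delta^{-2h})$ for strongly monotone games with almost-sure shared constraints;
- a distributed implementation in which no agent learns anything beyond its own observations and the public samples.

**Table I. Complexity guarantees.** Here $\epsilon$ is a gap and $\delta$ a root-mean-square distance.

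| Work | Information | Regime | Upper bound | Lower bound proved here |
|---|---|---|---|---|
| [1] | none ($h=1$) | monotone | $\epsilon^{-3}$ | |
| [6] | none ($h=1$) | monotone | $\epsilon^{-2}$ | |
| [13], [14] | nested | convex, or convex–concave [14] | $\epsilon^{-2h}$ | |
| Theorem 1 | any | strongly monotone, Lipschitz | $\tilde O(\kappa^{2h-2}\delta^{-2})$ | $\kappa^{2h-2}\delta^{-2}$ |
| Theorem 2(a) | any | monotone | $\epsilon^{-2h}$ | $\epsilon^{-2h}$ |
| Theorem 2(b) | any | strongly monotone, shared constraints | $\delta^{-2h}$ | $\delta^{-2h}$ |

Several ingredients come from earlier work. The convergence argument for Theorem 2 is the standard one of [5], [6]. Evaluating policy iterates on demand from common random numbers is the approach of [14]. Sample reuse at quadratic cost also appears in online Sinkhorn iterations [18]. Our variance-reduced estimator combines SVRG with multilevel Monte Carlo [15], in the manner of multilevel Picard iterations [16]. Lemma 3 is a standard information argument of the kind used in [20]. The new elements are the role of the lattice, the resulting counts for both schemes, and the hard games.

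### A. Preliminaries

We write $[r]=\{1,\dots,r\}$, and $(\cdot)_+$ for the componentwise positive part. Vectors carry the Euclidean norm and matrices the operator norm. Random vectors carry the $L^2$ inner product and norm, unless an expectation is written explicitly. The symbols $O$ and $\Theta$ hide factors that depend only on the number of agents. A tilde also hides logarithms.

### B. Motivating examples

*1) Dispatch with local information.* Suppose that each of $N$ nodes has an independent demand signal, and that there is a further unobserved shock. With the definition in Section II-B:

- if no signal is observed, or all are broadcast, then $h=1$;
- if each node sees only its own signal and $N\ge2$, then $h=2$;
- if each node also sees its two neighbours on a cycle with $N\geq4$, then $h=4$.

Partial sharing of information can thus make the equilibrium harder to compute than either extreme.

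*2) Platforms with overlapping markets.* Suppose that each ride-hailing platform observes the demand in the areas it serves. If at most $\Delta$ platforms serve any one area, then $h\le\Delta+1$ by Lemma 1. The exponent stays bounded however many platforms and areas there are.

## II. Stochastic Generalized Nash Equilibrium Problems

### A. Game formulation

A scenario $\omega=(\omega_1,\dots,\omega_r)$ has independent components, called *primitives*, with values in arbitrary standard Borel spaces. Its law is $\mathbb P$. Agent $i\in[N]$ observes $\omega_{S_i}$, where $S_i\subsetneq[r]$. An agent who sees everything can be accommodated by appending one unobserved primitive.

Agent $i$ chooses a square-integrable policy $u_i$ that depends only on $\omega_{S_i}$. The policy takes values in a closed convex set $U_i\subseteq\mathbb R^{d_i}$ containing $0$. Put $U=\prod_iU_i$, and let $\mathcal U$ be the set of policy profiles. This is a closed convex subset of
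$$\mathcal H=\bigoplus_i L^2(\omega_{S_i};\mathbb R^{d_i}),$$
and the projection onto $\mathcal U$ acts pointwise. Agent $i$ solves
$$\min_{u_i}\ \mathbb E\,f_i(u_i(\omega),u_{-i}(\omega),\omega)\quad\text{s.t.}\quad A(\omega)u(\omega)\le b(\omega)\ \text{ a.s.}$$
Each $f_i$ is convex and differentiable in the agent's own action. Define
$$F(x,\omega)=\operatorname{col}\big(\nabla_{x_i}f_i(x,\omega)\big),\qquad \mathbb F_i(u)=\mathbb E\big[F_i(u(\omega),\omega)\mid\omega_{S_i}\big].$$

**Assumption 1.** The map $F$ is continuous in $x$ and measurable in $\omega$, and $F(u(\omega),\omega)$ is square-integrable for each $u\in\mathcal U$. Also, $\|A(\omega)\|\le1$ and $b$ is integrable. For some $\mu\ge0$,
$$\langle\mathbb F(u)-\mathbb F(v),u-v\rangle\ge\mu\|u-v\|^2\qquad(u,v\in\mathcal U).$$

A feasible $u^*$ is a *variational equilibrium* if $\langle\mathbb F(u^*),v-u^*\rangle\ge0$ for every feasible $v$. By convexity, it is a generalized Nash equilibrium.

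Violations of the shared constraints are priced at a rate $\rho\geq0$:
$$g(x,\omega)=\rho\|(A(\omega)x-b(\omega))_+\|,\qquad G(u)=\mathbb E\,g(u(\omega),\omega).$$
As in [1], accuracy under monotonicity is measured by a gap function:
$$\operatorname{Gap}(u)=\sup_{v\in\mathcal U}\big\{\langle\mathbb F(v),u-v\rangle+G(u)-G(v)\big\}.$$
Without shared constraints we set $A=0$, $b=0$ and $\rho=0$.

### B. The information lattice

**Definition 1.** The *information lattice* $\mathcal L$ consists of $[r]$ and all intersections of the sets $S_i$. Its *height* $h$ is the largest number of strict inclusions in a chain $T_0\subsetneq\dots\subsetneq T_h$ of members of $\mathcal L$.

The games of [1] have $S_i=\emptyset$ for all $i$, so $h=1$.

**Lemma 1.** There are distinct agents $i_0,\dots,i_{h-1}$ and distinct primitives $j_1,\dots,j_h$ such that each $i_t$ observes $j_1,\dots,j_t$ but not $j_{t+1}$. In particular, $h\le N$.

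*Proof.* Take a longest chain. For $t<h$, the set $T_t$ is an intersection of sets $S_i$ and does not contain $T_{t+1}$. Hence some $S_{i_t}$ contains $T_t$ but not $T_{t+1}$. Choose $j_{t+1}\in T_{t+1}\setminus S_{i_t}$. Then $j_1,\dots,j_t\in T_t\subseteq S_{i_t}$. This pattern of observations forces the agents, and the primitives, to be distinct. ∎

### C. Oracle model

Let $V=F+g'$, where $g'$ is the subgradient
$$g'(x,\omega)=\rho A^\top\frac{(Ax-b)_+}{\|(Ax-b)_+\|},$$
taken to be $0$ when no constraint is violated. An *oracle call* returns $V_i(x,\omega')$ for a chosen agent $i$, action profile $x$ and scenario $\omega'$.

An algorithm receives the realized scenario $\omega$ and a seed independent of $\omega$. The seed may contain samples from $\mathbb P$. The algorithm makes at most $Q$ calls and returns $\hat u(\omega)\in U$. For each seed, $\hat u_i$ may depend on $\omega$ only through $\omega_{S_i}$. Thus $\hat u$ is a random element of $\mathcal U$, and we require either
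$$\mathbb E\operatorname{Gap}(\hat u)\le\epsilon\qquad\text{or}\qquad\mathbb E\|\hat u-u^*\|^2\le\delta^2.$$

## III. Distributed Variance-Reduced Schemes

### A. Spliced samples

For scenarios $\omega$ and $\zeta$, let $\omega\diamond_i\zeta$ agree with $\omega$ on $S_i$ and with $\zeta$ elsewhere. Define $\tilde{\mathbb V}(u;\zeta)\in\mathcal H$ by
$$\tilde{\mathbb V}_i(u;\zeta)(\omega)=V_i\big(u(\omega\diamond_i\zeta),\ \omega\diamond_i\zeta\big).$$
If $\omega$ and $\zeta$ are independent with law $\mathbb P$, then $\omega\diamond_i\zeta$ also has law $\mathbb P$. Put $\mathbb V_i(u)=\mathbb E[V_i(u(\omega),\omega)\mid\omega_{S_i}]$. Then
$$
\begin{aligned}
\mathbb E_\zeta\tilde{\mathbb V}(u;\zeta)&=\mathbb V(u),\\
\mathbb E_\zeta\|\tilde{\mathbb V}(u;\zeta)\|^2&=\mathbb E\|V(u(\omega),\omega)\|^2,\\
\mathbb E_\zeta\|\tilde{\mathbb V}(u;\zeta)-\tilde{\mathbb V}(v;\zeta)\|^2&=\mathbb E\|V(u(\omega),\omega)-V(v(\omega),\omega)\|^2.
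\end{aligned}\tag{1}
$$
A single sample therefore gives an unbiased estimate of the whole operator, for all agents and all values of their signals.

### B. Distributed algorithms

All samples below are independent, have law $\mathbb P$, and are public.

> **Algorithm 1 (spliced stochastic approximation).** Set $u^0=0$. For $k=0,\dots,K-1$, draw $\zeta^k$ and set
> $$u^{k+1}=\operatorname{proj}_{\mathcal U}\big(u^k-\gamma_k\tilde{\mathbb V}(u^k;\zeta^k)\big).$$

The second scheme maintains iterates at levels $\ell=0,\dots,J$. Each level serves as the SVRG anchor of the next. Accurate levels are evaluated on few samples, and coarse levels on many.

> **Algorithm 2 (variance-reduced scheme).** Put $B=12(J+1)$ and $u^{0,\ell}=0$. For $k=0,\dots,K-1$, draw $\zeta^{k,m,s}$ for $0\le m\le J$ and $1\le s\le B4^{J-m}$. For each $\ell$, set
> $$\bar{\mathbb V}^{k,\ell}=\sum_{m=0}^{\ell}\frac1{B4^{\ell-m}}\sum_{s=1}^{B4^{\ell-m}}\Big[\tilde{\mathbb V}(u^{k,m};\zeta^{k,m,s})-\tilde{\mathbb V}(u^{k,m-1};\zeta^{k,m,s})\Big],$$
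> $$u^{k+1,\ell}=\operatorname{proj}_{\mathcal U}\big(u^{k,\ell}-\gamma\bar{\mathbb V}^{k,\ell}\big).$$
> The subtracted term is omitted when $m=0$. The output is $u^{K,J}$.

The iterates are never stored as functions. To obtain their values at $\omega$, we unroll the recursion and cache every oracle call. The next lemma explains why this is affordable.

A *path* is a sequence $\pi=((i_1,\zeta_1),\dots,(i_e,\zeta_e))$ of agents and samples. Its endpoint is
$$\omega[\pi]=(\cdots(\omega\diamond_{i_1}\zeta_1)\cdots)\diamond_{i_e}\zeta_e.$$

**Lemma 2.** Every path has a subsequence of at most $h$ steps that includes the last step and has the same endpoint. The subsequence depends only on $i_1,\dots,i_e$.

*Proof.* Put $T_{e+1}=[r]$ and $T_t=S_{i_t}\cap T_{t+1}$. A coordinate of the endpoint comes from the last step that overwrites it. Hence $\zeta_t$ supplies exactly the coordinates in $T_{t+1}\setminus T_t$, and $\omega$ supplies those in $T_1$.

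Delete every step with $T_t=T_{t+1}$. This does not change the endpoint. The remaining steps are the strict inclusions of a chain in $\mathcal L$, so there are at most $h$ of them. The last step remains because $S_{i_e}\ne[r]$. ∎

**Proposition 1.** For every $\omega$, the values $u^0(\omega),\dots,u^K(\omega)$ of Algorithm 1 can be computed with at most $2(NK)^h$ calls. The value $u^{K,J}(\omega)$ of Algorithm 2 can be computed with at most $4^{J+1}\big(NKB(J+1)\big)^h$ calls.

*Proof.* Consider Algorithm 1. To evaluate $u_i^k$ at a scenario $\omega'$, we need one call of $V_i$ at $\omega'\diamond_i\zeta^{k'}$ for each $k'<k$. That call needs the profile $u^{k'}$ at the same spliced scenario. By induction, every call has the form
$$V_{i_e}\big(u^{k_e}(\omega[\pi]),\omega[\pi]\big),\qquad\pi=\big((i_t,\zeta^{k_t})\big)_{t\le e},\quad k_1>\dots>k_e.$$
By Lemma 2, the same call is indexed by such a path of length at most $h$. The number of these paths is at most $\sum_{e=1}^h\binom KeN^e\le2(NK)^h$.

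In Algorithm 2, a step is labelled $(i_t,k_t,m_t,s_t)$, and it leads to iterates of levels $m_t$ and $m_t-1$. With $m_0=J$, every path that occurs satisfies
$$k_1>\dots>k_e,\qquad m_t\le m_{t-1},\qquad s_t\le B4^{m_{t-1}-m_t}.\tag{2}$$
Since the levels are nonincreasing, (2) is preserved when steps are deleted. By Lemma 2 we may therefore take $e\le h$.

For fixed levels, the number of choices of $s_1,\dots,s_e$ is at most
$$\prod_{t=1}^eB4^{m_{t-1}-m_t}\le B^e4^J.$$
Each path indexes at most two calls. The total is therefore at most
$$2\cdot4^J\sum_{e=1}^h\binom Ke\big(NB(J+1)\big)^e\le4^{J+1}\big(NKB(J+1)\big)^h.\qquad∎$$

**Remark 1 (distributed implementation).** Both schemes run in $K$ rounds. In round $k$, agent $i$ makes the calls indexed by the shortened paths $\pi$ whose last step belongs to agent $i$ and iteration $k$. For these calls it needs the values of agent $j$'s current iterates at $\omega[\pi]$. Agent $j$ obtains those values from its own earlier calls.

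The scenario $\omega[\pi]$ contains realized coordinates only from $S_i$, and agent $j$'s policy reads only coordinates in $S_j$. Hence a message from $j$ to $i$ depends only on $\omega_{S_i\cap S_j}$ and the public samples. Each agent evaluates only its own block $V_i$.

## IV. Convergence Analysis

### A. Background and assumptions

Theorem 1 uses the following mean-square Lipschitz condition.

**Assumption 2.** There are no shared constraints, $\mu>0$, and
$$\mathbb E\|F(u(\omega),\omega)-F(v(\omega),\omega)\|^2\le L^2\|u-v\|^2\qquad(u,v\in\mathcal U).$$
The unique equilibrium satisfies $\|u^*\|\le D$ and $\mathbb E\|F(u^*(\omega),\omega)-\mathbb F(u^*)(\omega)\|^2\le\sigma^2$. We put $\kappa=L/\mu$.

Theorem 2 needs no Lipschitz condition. It uses the next two assumptions.

**Assumption 3.** We have $\|x\|\le R$ on $U$, and $(\mathbb E\|F(u(\omega),\omega)\|^2)^{1/2}+\rho\le M$ for all $u\in\mathcal U$.

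**Assumption 4.** There are a feasible $u^*\in\mathcal U$ and a random multiplier $\lambda^*\ge0$ such that $\|\lambda^*(\omega)\|\le\rho/2$ and $\lambda^{*\top}(Au^*-b)=0$ almost surely, and
$$\langle\mathbb F(u^*),v-u^*\rangle+\mathbb E\big[\lambda^{*\top}A(v-u^*)\big]\ge0\qquad(v\in\mathcal U).$$

Under Assumption 4, $u^*$ is a variational equilibrium. Moreover, for every $u\in\mathcal U$,
$$\langle\mathbb F(u^*),u-u^*\rangle\ge-\mathbb E\big[\lambda^{*\top}(Au-b)\big]\ge-\tfrac12G(u).\tag{3}$$

### B. Convergence analysis under strong monotonicity

**Theorem 1.** Let Assumptions 1 and 2 hold. Run Algorithm 2 with $\gamma=\mu/L^2$. Then, for all $k\le K$ and $\ell\le J$,
$$\mathbb E\|u^{k,\ell}-u^*\|^2\le\Big(1-\frac1{2\kappa^2}\Big)^kD^2+\frac{\sigma^2}{L^2}4^{-\ell}.\tag{4}$$
Consequently, for $\delta\le D$, the scheme achieves $\mathbb E\|\hat u-u^*\|^2\le\delta^2$ with
$$Q=\tilde O\Big(\kappa^{2h}+\kappa^{2h-2}\frac{\sigma^2}{\mu^2\delta^2}\Big)$$
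calls. It draws $\tilde O(\kappa^2+\sigma^2/(\mu\delta)^2)$ samples, whatever the value of $h$.

*Proof.* Here $\mathbb V=\mathbb F$. Write
$$e_{k,\ell}=\mathbb E\|u^{k,\ell}-u^*\|^2,\qquad e_{k,-1}=0,\qquad v=\sigma^2/L^2.$$
Condition on the samples drawn before iteration $k$. The sum over $m$ telescopes in expectation, so $\bar{\mathbb V}^{k,\ell}$ has mean $\mathbb F(u^{k,\ell})$. Its summands are independent.

By (1), one summand with $m\ge1$ has variance at most $L^2\|u^{k,m}-u^{k,m-1}\|^2$. One summand with $m=0$ has variance at most $2\sigma^2+2L^2\|u^{k,0}-u^*\|^2$. Therefore
$$\mathbb E\|\bar{\mathbb V}^{k,\ell}-\mathbb F(u^{k,\ell})\|^2\le\frac{L^2}BE_{k,\ell},$$
where
$$E_{k,\ell}=2v4^{-\ell}+2\sum_{m=0}^\ell4^{m-\ell}(e_{k,m}+e_{k,m-1}).$$

By Jensen's inequality, $\mathbb F$ is $L$-Lipschitz. Hence $\mathrm{Id}-\gamma\mathbb F$ contracts squared distances by the factor $1-\kappa^{-2}$. We also have $u^*=\operatorname{proj}_{\mathcal U}(u^*-\gamma\mathbb F(u^*))$ and $\gamma^2L^2=\kappa^{-2}$. It follows that
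$$e_{k+1,\ell}\le(1-\kappa^{-2})e_{k,\ell}+\kappa^{-2}E_{k,\ell}/B.\tag{5}$$

The bound (4) holds at $k=0$. Suppose that it holds at $k$ for all levels, and write $X=(1-\frac1{2\kappa^2})^kD^2$. Then
$$E_{k,\ell}\le\tfrac{16}3X+\big(2+10(\ell+1)\big)v4^{-\ell}.$$
Since $B=12(J+1)$, this gives $E_{k,\ell}/B\le\frac49X+v4^{-\ell}$. Substituting in (5) proves (4) at $k+1$.

Take $K=\lceil2\kappa^2\ln(2D^2/\delta^2)\rceil$, and let $J\ge0$ be the least integer with $v4^{-J}\le\delta^2/2$. Then the error is at most $\delta^2$, and $4^J\le1+8v/\delta^2$. Proposition 1 gives
$$Q\le4\Big(1+\frac{8\sigma^2}{L^2\delta^2}\Big)\big(12NK(J+1)^2\big)^h.$$
The number of samples is at most $\frac43KB4^J$. ∎

### C. Convergence analysis under monotonicity and shared constraints

**Theorem 2.** Let Assumptions 1 and 3 hold, and run Algorithm 1.

(a) With $\gamma_k=R/(M\sqrt K)$, the average $\bar u=\frac1K\sum_{k<K}u^k$ satisfies
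$$\mathbb E\operatorname{Gap}(\bar u)\le\frac{2MR}{\sqrt K}.$$
Hence, for $\epsilon\le MR$, a gap of $\epsilon$ costs $O((MR/\epsilon)^{2h})$ calls. Under Assumption 4, the violation also satisfies $G(\bar u)\le2\operatorname{Gap}(\bar u)$.

(b) Suppose that $\mu>0$ and that Assumption 4 holds. With $\gamma_k=1/(\mu(k+1))$,
$$\mathbb E\|u^K-u^*\|^2\le\frac{M^2}{\mu^2K}.$$
Hence, for $\delta\le M/\mu$, a distance of $\delta$ costs $O((M/(\mu\delta))^{2h})$ calls.

*Proof.* Write $\tilde{\mathbb V}^k=\tilde{\mathbb V}(u^k;\zeta^k)$. By (1), it has conditional mean $\mathbb V(u^k)$ and conditional second moment at most $M^2$. For $u,v\in\mathcal U$, monotonicity and the convexity of $g$ give
$$\langle\mathbb V(u),u-v\rangle\ge\langle\mathbb F(v),u-v\rangle+G(u)-G(v)+\mu\|u-v\|^2.\tag{6}$$
Nonexpansiveness of the projection gives
$$\|u^{k+1}-v\|^2\le\|u^k-v\|^2-2\gamma_k\langle\tilde{\mathbb V}^k,u^k-v\rangle+\gamma_k^2\|\tilde{\mathbb V}^k\|^2.\tag{7}$$

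(a) Put $\Delta_k=\mathbb V(u^k)-\tilde{\mathbb V}^k$, and write $\gamma$ for the constant step. Sum (7) over $k$, apply (6) and the convexity of $G$, and take the supremum over $v$. This gives
$$K\operatorname{Gap}(\bar u)\le\frac{R^2}{2\gamma}+\frac\gamma2\sum_k\|\tilde{\mathbb V}^k\|^2+\sum_k\langle\Delta_k,u^k\rangle+R\Big\|\sum_k\Delta_k\Big\|.$$
The $\Delta_k$ are martingale differences. In expectation, the first two terms together are at most $MR\sqrt K$, the third vanishes, and the last is at most $MR\sqrt K$. For the violation bound, take $v=u^*$ in the definition of the gap and use (3).

(b) By (3) and (6), $\langle\mathbb V(u),u-u^*\rangle\ge\mu\|u-u^*\|^2$. Put $e_k=\mu^2M^{-2}\mathbb E\|u^k-u^*\|^2$. Then (7) gives
$$e_{k+1}\le\frac{k-1}{k+1}e_k+\frac1{(k+1)^2}.$$
Thus $e_1\le1$, and $e_k\le1/k$ follows by induction.

In both parts, the number of calls follows from Proposition 1. ∎

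**Remark 2 (correlated signals).** Suppose that the true law of $\omega$ has an evaluable density $\varrho$ with respect to the product law $\mathbb P$. As in Witsenhausen's change of measure [19], replace $F$ and $g$ by $\varrho F$ and $\varrho g$. This preserves monotonicity and the gap. If $\|V\|\le M$ pointwise, the proof of the gap bound in Theorem 2(a) applies with $M^2$ replaced by $M^2\,\mathbb E_{\mathbb P}\varrho^2$. Correlated private signals with a square-integrable density can therefore also be handled with $O(\epsilon^{-4})$ calls.

## V. Lower Bounds

The bounds in this section hold even if $\mathbb P$ is known and each call returns all of $F(\cdot,\omega')$, $A(\omega')$ and $b(\omega')$. The hard games are affine, and they are monotone in every scenario.

**Theorem 3.** For each $h$ there is a constant $c_h>0$ with the following property. Fix any information structure of height $h$.

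(a) Let $\kappa\ge3$ and $\delta\le c_h\min\{\sigma/L,D\}$. An algorithm that achieves distance $\delta$ on all games satisfying Assumptions 1 and 2 needs
$$Q\ge c_h\,\kappa^{2h-2}\frac{\sigma^2}{\mu^2\delta^2}.$$

(b) Let $\epsilon\le c_hMR$. An algorithm that achieves gap $\epsilon$ on all games satisfying Assumptions 1 and 3 needs
$$Q\ge c_h(MR/\epsilon)^{2h}.$$
This holds even without shared constraints.

(c) Let $\mu>0$ and $\delta\le c_h\min\{M/\mu,R\}$. An algorithm that achieves distance $\delta$ on all games satisfying Assumptions 1, 3 and 4 needs
$$Q\ge c_h\big(M/(\mu\delta)\big)^{2h}.$$
This holds even if $F(x,\omega)-\mu x$ does not depend on $x$.

### A. The hidden table

Use Lemma 1, and rename the agents $0,\dots,h-1$ and the primitives $a_1,\dots,a_h$. All other primitives are constant, and all other agents have action set $\{0\}$. Write $\mathbb E_t$ for expectation conditional on agent $t$'s information.

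Fix integers $p\ge4$ and $1\le n\le p^2$, and put $W=2p^2n^{h-1}$. The primitives $a_1,\dots,a_{h-1}$ are uniform on $[n]$, and $a_h$ is uniform on $[W]$. For each $a\in[n]^{h-1}$, independently, choose

- a uniform sign $z(a)$;
- a row $\chi(a,\cdot)\in\{\pm1\}^W$, uniform among the rows with average $z(a)/p$.

These are the only hidden data. In the games below, a call at $\omega'$ reveals at most the single entry $\chi(\omega')$.

**Lemma 3.** Let $w_a$, for $a\in[n]^{h-1}$, be vectors with $\|w_a\|^2=n^{1-h}$. They may depend on $\omega$, but not on the hidden data. If $Q\le p^2n^{h-1}/88$, then every output $X$ of an algorithm satisfies
$$\mathbb E\Big\|X-\sum_az(a)w_a\Big\|^2\ge\frac12.$$

*Proof.* Condition on $\omega$ and on the seed, which are independent of the hidden data. We may assume that no entry is queried twice.

Suppose that the next query lies in row $a$, where $j$ entries have been seen and $j_+$ of them were positive. Given $z(a)=\pm1$, the answer is positive with probability
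$$q_\pm=\frac{W(1\pm1/p)/2-j_+}{W-j}.$$
Since $j\le W/8$ and $p\ge4$, we have $q_\pm\in[\frac14,\frac34]$ and $q_+-q_-\le2/p$. The conditional mutual information between $z$ and this answer is therefore at most
$$\frac{(q_+-q_-)^2}{q_+(1-q_+)}\le\frac{22}{p^2}.$$
By the chain rule, the transcript $\mathcal T$ satisfies $I(z;\mathcal T)\le22Q/p^2$.

The likelihood of $\mathcal T$ factors over the rows. Hence the signs $z(a)$ are independent given $\mathcal T$. Put $y_a=\mathbb E[z(a)\mid\mathcal T]$. Pinsker's inequality gives
$$\sum_a\mathbb Ey_a^2\le2I(z;\mathcal T)\le\tfrac12n^{h-1}.$$
By conditional independence, the mean-square error is at least $\sum_a\|w_a\|^2(1-\mathbb Ey_a^2)\ge\frac12$. ∎

### B. Relaying the table

We construct games in which agent $0$'s equilibrium action encodes the whole table $z$.

Give agent $t$ actions in $\mathbb R^{[n]^{h-1-t}}$. Define the unit vectors
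$$z_t(\omega)=n^{-(h-1-t)/2}\,z(a_1,\dots,a_t,\cdot).$$
Agent $t$ observes $a_1,\dots,a_t$, so $z_t$ is measurable with respect to its information. Note that $z_0$ has the form required in Lemma 3.

For $1\le t\le h-1$, let $\Pi_t(\omega)$ extract the block with first index $a_t$ from an action of agent $t-1$. Then $\|\Pi_t\|=1$, and $\sqrt n\,\Pi_tz_{t-1}=z_t$ in every scenario.

The vector $\sqrt n\,\Pi_t^\top z_t=n\Pi_t^\top\Pi_tz_{t-1}$ depends only on $a_1,\dots,a_t$. Agent $t-1$ knows all of these except $a_t$, and the average of $n\Pi_t^\top\Pi_t$ over $a_t$ is the identity. Therefore
$$\mathbb E_t[\sqrt n\,\Pi_tz_{t-1}]=z_t,\qquad\mathbb E_{t-1}[\sqrt n\,\Pi_t^\top z_t]=z_{t-1},\qquad\mathbb E_{h-1}\chi=z_{h-1}/p.\tag{8}$$
These identities hold whichever later primitives the agents also observe.

**Game I.** For $\mu,\tau>0$, let
$$F_t(x,\omega)=\mu x_t+\mu\sqrt n\,\big(\Pi_tx_{t-1}-\Pi_{t+1}^\top x_{t+1}\big)-\mathbf 1_{\{t=h-1\}}\,\tau\chi(\omega),$$
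where terms involving $x_{-1}$ or $x_h$ are omitted. Each $F_t$ is the gradient in $x_t$ of a convex quadratic. The coupling is skew-symmetric. Hence, in every scenario, $F$ is $\mu$-strongly monotone and $\mu(1+2\sqrt n)$-Lipschitz.

Let $\varphi_0=0$, $\varphi_1=1$, $\varphi_2=1,\dots$ be the Fibonacci numbers, and put
$$\varphi=\varphi_{h+1},\qquad\theta=\frac{\tau}{p\mu\varphi},\qquad u_t^*=\theta\varphi_{t+1}z_t.$$
By (8), for $t<h-1$,
$$\mathbb F_t(u^*)=\mu\theta(\varphi_{t+1}+\varphi_t-\varphi_{t+2})z_t=0.$$
For the last agent, $\mathbb F_{h-1}(u^*)=(\mu\theta\varphi-\tau/p)z_{h-1}=0$.

Let $U_t$ be the ball of radius $\theta\varphi_{t+1}$. Then $u^*$ is the unique equilibrium. Since $\sum_{t<h}\varphi_{t+1}^2=\varphi_h\varphi_{h+1}\le\varphi^2$ and $\sqrt n\le p$,
$$\|x\|\le\varphi\theta=\frac\tau{p\mu},\qquad\|F(x,\omega)\|\le4\tau\qquad(x\in U).\tag{9}$$
Finally, $u_0^*=\theta z_0$. Lemma 3 therefore gives, on average over the hidden data,
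$$Q\le p^2n^{h-1}/88\quad\Longrightarrow\quad\mathbb E\|\hat u-u^*\|^2\ge\theta^2/2.\tag{10}$$

*Proof of Theorem 3(a).* Take
$$\tau=\frac\sigma4,\qquad n=\Big\lfloor\frac{(\kappa-1)^2}4\Big\rfloor\ge\frac{\kappa^2}{18},\qquad p=\Big\lfloor\frac\tau{2\mu\varphi\delta}\Big\rfloor.$$
If $\delta\le\sigma/(16\varphi L)$, then $p\ge2\kappa-1\ge\max\{4,\sqrt n\}$, and $2\delta\le\theta\le4\delta$. The Lipschitz constant is at most $L$. By (9), the variance at the solution is at most $\sigma^2$, and $\|u^*\|\le4\varphi\delta\le D$ for small $c_h$. Since $\theta^2/2>\delta^2$, (10) forces $Q>p^2n^{h-1}/88$. ∎

*Proof of Theorem 3(b).* Take
$$\tau=\frac M4,\qquad p=\Big\lfloor\frac{MR}{33\varphi^2\epsilon}\Big\rfloor,\qquad n=p^2,\qquad\mu=\frac\tau{pR}.$$
Then $\theta=R/\varphi$, and Assumption 3 holds by (9). Testing the gap at $v=(\hat u+u^*)/2$ gives
$$\operatorname{Gap}(\hat u)\ge\langle\mathbb F(v),v-u^*\rangle\ge\tfrac\mu4\|\hat u-u^*\|^2.$$
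If $Q\le p^{2h}/88$, then (10) yields
$$\mathbb E\operatorname{Gap}(\hat u)\ge\frac{\mu\theta^2}8=\frac{MR}{32p\varphi^2}>\epsilon.\qquad∎$$

*Proof of Theorem 3(c).* Here the shared constraints relay the table. Take $n=p^2$ and
$$F_t(x,\omega)=\mu x_t-\mathbf 1_{\{t=h-1\}}\,\tau\chi(\omega),\qquad(Ex)_t:=\Pi_tx_{t-1}-x_t/\sqrt n=0\quad(1\le t<h).$$
Since $\|E\|\le2$, the constraints can be written as $Ax\le0$ with $A=\frac13\operatorname{col}(E,-E)$ and $\|A\|\le1$.

Put $\theta=\tau/(ph\mu)$, and let each $U_t$ be the ball of radius $\theta$. Define
$$u_t^*=\theta z_t,\qquad\nu_t=-t\mu\theta\sqrt n\,z_t.$$
The profile $u^*$ is feasible. By (8), for $t<h-1$,
$$\mathbb F_t(u^*)+\mathbb E_t[(E^\top\nu)_t]=\mu\theta\big(1-(t+1)+t\big)z_t=0.$$
For $t=h-1$, the same expression equals $(h\mu\theta-\tau/p)z_{h-1}=0$.

Thus $\lambda^*=3\operatorname{col}(\nu_+,(-\nu)_+)$ is a multiplier, and
$$\|\lambda^*(\omega)\|\le3h^{3/2}\mu\theta\sqrt n=3\sqrt h\,\tau.$$
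Also, $\|F\|\le2\tau$ on $U$. Take
$$\tau=\frac M{8\sqrt h},\qquad\rho=6\sqrt h\,\tau,\qquad p=\Big\lfloor\frac\tau{2h\mu\delta}\Big\rfloor.$$
For small $c_h$ we have $p\ge4$ and $2\delta\le\theta\le4\delta$, and Assumptions 3 and 4 hold. Since $u_0^*=\theta z_0$, Lemma 3 forces $Q>p^{2h}/88$. ∎

### C. Scalar actions

The games above use actions of large dimension. When the agents' observations cross, the signals can carry the table instead.

**Proposition 2.** Suppose that, in Lemma 1, each agent $i_t$ observes all of $j_1,\dots,j_h$ except $j_{t+1}$. Then Theorem 3(a) and (b) hold, with a smaller $c_h$, for games with scalar actions.

The hypothesis holds for independent private signals, where $h=2$. It also holds when each of $N$ agents misses exactly one primitive, a different one for each agent. In that case $h=N$.

*Proof.* Round $n$ down to a power of two, and let $H$ be an $n\times n$ Hadamard matrix. Let the last primitive be a pair $(a_h,w)$, uniform on $[n]\times[W]$, and index the entries of each row of $\chi$ by $w$.

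In Game I, replace $\Pi_t$ by the scalar $H(a_t,a_{t+1})$. Define
$$z_{h-1}=z(a_1,\dots,a_{h-1}),\qquad z_{t-1}=n^{-1/2}\sum_{a_t}H(a_t,a_{t+1})\,z_t.$$
Then $z_t$ depends on neither $a_{t+1}$ nor $w$. Since $H/\sqrt n$ is orthogonal, (8) holds and $\|z_t\|_{L^2}=1$. Moreover,
$$z_0=\sum_a\pm n^{-(h-1)/2}z(a),$$
with signs determined by $\omega$. Hence $\mathbb F(u^*)=0$ and (10) remain valid.

For part (a), take $U_t=\mathbb R$. The bounds (9) hold at $u^*$ in the $L^2$ norm, which is all that the earlier proof uses.

For part (b), put $C=8\varphi$, and let $U_t$ be the interval of radius $C\theta\varphi_{t+1}$ about $0$. Let $u^\circ$ be the projection of $u^*$ onto $\mathcal U$. For fixed $\omega$, each $z_t$ is a normalized sum of independent signs, so $\mathbb Ez_t^4\le3$. The inequality $(|x|-C)_+\le x^2/(4C)$ then gives
$$\mathbb E\|u^\circ-u^*\|^2\le\frac{3\varphi^2\theta^2}{16C^2}=\frac{3\theta^2}{1024}.$$

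By orthogonality, the map $x\mapsto\mathbb E_t[\sqrt n\,\Pi_tx]$ on agent $(t-1)$'s policies has norm at most one, and so does its adjoint. Thus $\mathbb F$ is $3\mu$-Lipschitz on $\mathcal H$, and $\|\mathbb F(u^\circ)\|\le3\mu\|u^\circ-u^*\|$. Testing the gap at $(\hat u+u^\circ)/2$ and applying Young's inequality gives
$$
\begin{aligned}
\operatorname{Gap}(\hat u)&\ge\tfrac\mu4\|\hat u-u^\circ\|^2-\tfrac12\|\mathbb F(u^\circ)\|\,\|\hat u-u^\circ\|\\
&\ge\tfrac\mu{16}\|\hat u-u^*\|^2-5\mu\|u^\circ-u^*\|^2.
\end{aligned}
$$
By (10), $\mathbb E\operatorname{Gap}(\hat u)\ge\mu\theta^2/64$ whenever $Q\le p^2n^{h-1}/88$.

On $U$ we have $\|x\|\le C\tau/(p\mu)$ and $\|F\|\le(3C+1)\tau$. Choose $\tau=M/(3C+1)$ and $\mu=C\tau/(pR)$, and let $n$ be the largest power of two not exceeding $p^2$. Then Assumption 3 holds, and $\mu\theta^2/64$ equals $MR/p$ times a positive constant depending only on $h$. Taking $p$ to be a small enough multiple of $MR/\epsilon$ completes the proof. ∎

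## VI. Conclusion

We determined the oracle complexity of risk-neutral generalized Nash equilibrium problems for every pattern in which agents observe subsets of independent random variables. The height of the information lattice fixes the exponents. Common samples make the cost polynomial on arbitrary sample spaces. Variance reduction lowers the cost from $\delta^{-2h}$ to $\tilde O(\delta^{-2})$ in Lipschitz, strongly monotone games, and almost-sure shared constraints make that improvement impossible.

The bounds are tight up to factors depending on the number of agents and, in Theorem 1, up to logarithms. We have not optimized those factors. Determining the exponent at fixed action dimension, for structures not covered by Proposition 2, is left for future work.

## References

[1] H. Tao, A. Iannelli, M. Marschner, M. Staudigl, U. V. Shanbhag, and S. Cui, "Complexity guarantees for risk-neutral generalized Nash equilibrium problems," arXiv:2506.11409, 2025.

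[2] P. Yi and L. Pavel, "An operator splitting approach for distributed generalized Nash equilibria computation," *Automatica*, vol. 102, 2019.

[3] B. Franci and S. Grammatico, "Stochastic generalized Nash equilibrium seeking in merely monotone games," arXiv:2002.08318, 2020.

[4] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *Advances in Neural Information Processing Systems*, 2013.

[5] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, 2009.

[6] A. Juditsky, A. Nemirovski, and C. Tauvel, "Solving variational inequalities with stochastic mirror-prox algorithm," *Stochastic Systems*, vol. 1, 2011.

[7] R. Radner, "Team decision problems," *Annals of Mathematical Statistics*, vol. 33, 1962.

[8] T. Ui, "Bayesian Nash equilibrium and variational inequalities," *Journal of Mathematical Economics*, vol. 63, 2016.

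[9] N. Saldi, S. Yüksel, and T. Linder, "Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

[10] S. Guo, H. Xu, and L. Zhang, "Existence and approximation of continuous Bayesian Nash equilibria in games with continuous type and action spaces," *SIAM Journal on Optimization*, vol. 31, 2021.

[11] R. T. Rockafellar and R. J.-B. Wets, "Stochastic variational inequalities: single-stage to multistage," *Mathematical Programming*, vol. 165, 2017.

[12] A. Shapiro and A. Nemirovski, "On complexity of stochastic programming problems," in *Continuous Optimization*, Springer, 2005.

[13] G. Lan and Z. Zhou, "Dynamic stochastic approximation for multi-stage stochastic optimization," *Mathematical Programming*, vol. 187, 2021.

[14] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392, 2025.

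[15] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, 2008.

[16] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, and P. von Wurstemberger, "Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations," *Proceedings of the Royal Society A*, vol. 476, 2020.

[17] B. Şen, Y. Hu, and D. Kuhn, "Multistage conditional compositional optimization," arXiv:2604.14075, 2026.

[18] A. Mensch and G. Peyré, "Online Sinkhorn: optimal transport distances from sample streams," *Advances in Neural Information Processing Systems*, 2020.

[19] H. S. Witsenhausen, "Equivalent stochastic control problems," *Mathematics of Control, Signals and Systems*, vol. 1, 1988.

[20] A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright, "Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization," *IEEE Transactions on Information Theory*, vol. 58, 2012.
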